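# Multi-class Classification from Multiple Unlabeled Datasets: The Estimation Error Bound from One Supermartingale

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-class classifier can be trained without labels when several unlabeled datasets with known class priors are available. Tang, Lu, Zhang and Sugiyama (2022) justified this with an estimation error bound for the minimizer of an unbiased risk estimator. Their proof combines a two-sided uniform deviation bound, McDiarmid's inequality, symmetrization, and a vector contraction inequality whose constant rests on Szarek's sharp Khintchine inequality. We give a self-contained proof that invokes none of these results. We first show, by a four-line computation, that the centered loss at one data point can be replaced by a random linear function of the prediction. Making this replacement point by point gives a single supermartingale that links the Rademacher complexity to the estimation error. The resulting bound holds under the same assumptions and improves both terms of the original.

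## 1. Introduction

Individual labels are often costly or confidential, while the class proportions of a population are public. Lu et al. (2019) showed that two unlabeled sets with different known proportions suffice for *empirical risk minimization* in binary classification. Tang et al. (2022) treated $K$ classes and $M$ unlabeled sets. Their main theorem bounds the estimation error of the learned classifier by the Rademacher complexities of the $K$ coordinates of the model.

Their proof, the only one we know for this bound, follows the standard route (Bartlett and Mendelson, 2002). It bounds the error by twice a uniform deviation, concentrates each side of that deviation (McDiarmid, 1989), symmetrizes, and removes the loss by the vector contraction inequality of Maurer (2016). Written out in full, this takes a martingale argument, a ghost sample, and a separate induction over the data. The stated constant also needs the sharp Khintchine inequality of Szarek (1976). That inequality now has simpler proofs (Latała and Oleszkiewicz, 1994; C. Tang and Tkocz, 2026), but it remains a theorem in its own right.

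In this paper, we show that one induction suffices. Its step is a *replacement lemma*, which compares the centered loss at a data point directly with a Rademacher sum of the model's outputs at that same point. The Rademacher complexity of the loss class never appears, and the same induction supplies the concentration.

Several ideas are borrowed. Comparing two suprema in the presence of an arbitrary offset is the contraction technique of Meir and Zhang (2003), extended to vectors by Maurer (2016). The second half of our lemma's proof is their exchange argument. Potentials that combine an observed past with a Rademacher future come from online learning (Cesa-Bianchi and Shamir, 2011; Rakhlin et al., 2012), and Rakhlin and Sridharan (2015) used online learning inequalities to obtain tail bounds for suprema. Centering at the best classifier is standard (e.g., Koltchinskii, 2006), and the fourth-moment estimate goes back to Littlewood (1930). Our contribution is the direct comparison and the one-pass proof it permits.

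Section 2 fixes the setting and Section 3 states the results. Section 4 presents the replacement method, Section 5 compares the two proofs, and Section 6 concludes. Complete proofs are in the appendices.

## 2. From Labeled Data to Multiple Unlabeled Datasets

Let $\mathcal X\subset\mathbb R^d$ be the input space and $[K]=\{1,\dots,K\}$ the label space. Class $k$ has density $p_k$ and test prior $\pi_k$. For a loss $\ell:\mathbb R^K\times[K]\to\mathbb R_+$, the *risk* of a classifier $g:\mathcal X\to\mathbb R^K$ is
$$R(g)=\sum_{k=1}^K\pi_k\,\mathbb E_{x\sim p_k}[\ell(g(x),k)].$$

In place of labeled data, the learner receives $M$ independent unlabeled sets. The $m$-th set consists of i.i.d. points $x_{m,1},\dots,x_{m,n_m}$ with density
$$q_m=\sum_{k=1}^K\theta_{m,k}\,p_k .$$
The class-prior matrix $\Theta=(\theta_{m,k})\in\mathbb R^{M\times K}$ has full column rank. Both $\Theta$ and $\Pi=\operatorname{diag}(\pi_1,\dots,\pi_K)$ are known.

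Let $\mathcal G$ be the model, and let $\mathcal H_k=\{x\mapsto(g(x))_k:g\in\mathcal G\}$. The *Rademacher complexity* of $\mathcal H_k$ over $q_m$ is
$$\mathfrak R_{n_m}(\mathcal H_k)=\mathbb E_{q_m}\mathbb E_\varepsilon\sup_{h\in\mathcal H_k}\frac1{n_m}\sum_{i=1}^{n_m}\varepsilon_i\,h(x_{m,i}),$$
where the $\varepsilon_i$ are independent uniform signs.

We keep the conventions implicit in Tang et al. (2022): the norm $\|\cdot\|$ on $\mathbb R^K$ is Euclidean, the minimizers below exist, and suprema over $\mathcal G$ are measurable.

## 3. Guarantees for Learning from Multiple Unlabeled Datasets

This section recalls the unbiased risk estimator and states the bound for its minimizer.

### 3.1 Unbiased Estimation of the Risk

Put $W=(w_{m,k})=(\Pi\Theta^\dagger)^\top$, where $\Theta^\dagger$ is the Moore–Penrose inverse, and define
$$\widehat R_{\mathrm U}(g)=\sum_{m=1}^M\frac1{n_m}\sum_{i=1}^{n_m}\sum_{k=1}^Kw_{m,k}\,\ell(g(x_{m,i}),k).$$

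**Theorem 1** (Tang et al., 2022). *If every $\ell(g(\cdot),k)$ is integrable under every $q_m$, then $\mathbb E\,\widehat R_{\mathrm U}(g)=R(g)$.*

Appendix A gives the short calculation.

### 3.2 Estimation Error Bound

Let $\widehat g_{\mathrm U}$ minimize $\widehat R_{\mathrm U}$ over $\mathcal G$, and let $g^*$ minimize $R$ over $\mathcal G$. Write
$$a_m=\sum_{k=1}^K|w_{m,k}|,\qquad C_w=\max_{m,k}|w_{m,k}|,\qquad N_{\min}=\min_m n_m .$$

**Theorem 2.** *Suppose that $\ell(g(x),k)$ is $L$-Lipschitz in $g(x)$ and is at most $C_\ell$, for all $g\in\mathcal G$, $x\in\mathcal X$ and $k\in[K]$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$R(\widehat g_{\mathrm U})-R(g^*)\le2\sqrt3\,L\sum_{m=1}^Ma_m\sum_{k=1}^K\mathfrak R_{n_m}(\mathcal H_k)+C_\ell\sqrt{2\ln\frac1\delta\,\sum_{m=1}^M\frac{a_m^2}{n_m}} .\tag{1}$$
*In particular, on the same event,*
$$R(\widehat g_{\mathrm U})-R(g^*)\le4\sqrt2\,LKC_w\sum_{m=1}^M\sum_{k=1}^K\mathfrak R_{n_m}(\mathcal H_k)+2C_wKC_\ell\sqrt{\frac{M\ln\frac2\delta}{2N_{\min}}} .\tag{2}$$

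Inequality (2) is the main theorem of Tang et al. (2022, Section 3.2), with its original constants. It follows from (1) because $a_m\le KC_w$, $n_m\ge N_{\min}$, $2\sqrt3<4\sqrt2$ and $\ln\frac1\delta<\ln\frac2\delta$. We prove (1) in Appendix C.

## 4. One-Sample Replacement

We first explain why the standard route needs a sharp inequality, and then describe the argument that takes its place.

### 4.1 The Cost of the Uniform Deviation

The constant in (2) arises as $4\sqrt2=2\cdot2\cdot\sqrt2$. The three factors come from passing to the uniform deviation, from symmetrization, and from Szarek's inequality. With the elementary Khintchine constant $\sqrt3$, that route gives $4\sqrt3$ and misses the theorem.

The first factor can be avoided. Since $\widehat R_{\mathrm U}(\widehat g_{\mathrm U})\le\widehat R_{\mathrm U}(g^*)$,
$$R(\widehat g_{\mathrm U})-R(g^*)\le\sup_{g\in\mathcal G}\Big\{\big(R-\widehat R_{\mathrm U}\big)(g)-\big(R-\widehat R_{\mathrm U}\big)(g^*)\Big\}.\tag{3}$$
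This supremum is one-sided, and the term at the fixed classifier $g^*$ has mean zero. It therefore adds nothing to the complexity term, which leaves room for $\sqrt3$.

### 4.2 The Replacement Lemma

In the next lemma, $f_g$ plays the role of the excess loss at one point, $u_g$ that of the prediction, and $A$ that of all the other points.

**Lemma 3.** *Let $X$ be a random point of $\mathcal X$, and let $\sigma$ be uniform on $\{\pm1\}^K$ and independent of $X$. For $g\in\mathcal G$, let $f_g:\mathcal X\to\mathbb R$ be bounded and let $u_g:\mathcal X\to\mathbb R^K$. Suppose that $f_{g^*}=0$, $u_{g^*}=0$, and*
$$f_g(x)-f_h(x)\le\|u_g(x)-u_h(x)\|\qquad\text{for all }g,h\in\mathcal G,\ x\in\mathcal X.$$
*Then, for every function $A:\mathcal G\to\mathbb R$,*
$$\mathbb E\sup_g\big\{A(g)+\mathbb Ef_g(X)-f_g(X)\big\}\le\mathbb E\sup_g\big\{A(g)+2\sqrt3\,\langle\sigma,u_g(X)\rangle\big\}.$$

The proof, in Appendix B, gives half of $A$ to $+\mathbb Ef_g(X)$ and half to $-f_g(X)$. These two terms already have the opposite signs that symmetrization is normally used to create. By linearity of expectation, both can be evaluated at the same point $X$, where the Lipschitz condition applies.

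To prove Theorem 2, we start with every data point replaced by its random linear term, and restore the points one at a time. By Lemma 3, the conditional expectation of the supremum is a supermartingale. It starts at or below the complexity term of (1) and ends at the right side of (3). Each step has bounded range, which gives the tail bound.

## 5. Comparison with the Existing Proof

The table compares the two arguments, counting the results on which each depends.

| Task | Tang et al. (2022) and the results they cite | This paper |
|---|---|---|
| Reducing the estimation error | Two deviation bounds and a union bound | The single supremum (3) |
| Introducing signs | Ghost sample and random swaps | No separate step |
| Removing the loss | Maurer's one-step lemma and an induction over the data | Lemma 3 |
| Comparing a norm with a Rademacher sum | Szarek's theorem | A fourth moment |
| Concentration | McDiarmid's inequality, which is another induction with Hoeffding's lemma | Hoeffding's lemma, within the only induction |

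The appendices take only Hölder's inequality, Markov's inequality, and basic calculus and integration for granted. The fourth-moment estimate and Hoeffding's lemma are proved where they are used.

## 6. Conclusion

We proved the estimation error bound for learning from multiple unlabeled datasets with one replacement lemma and one supermartingale. The argument needs no ghost sample, union bound or sharp Khintchine constant. It also lowers the leading constant from $4\sqrt2$ to $2\sqrt3$ and lets each unlabeled set enter with its own weight and size.

## References

- P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 3:463–482, 2002.
- N. Cesa-Bianchi and O. Shamir. Efficient online learning via randomized rounding. In *NeurIPS*, 2011.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58:13–30, 1963.
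- V. Koltchinskii. Local Rademacher complexities and oracle inequalities in risk minimization. *Annals of Statistics*, 34:2593–2656, 2006.
- R. Latała and K. Oleszkiewicz. On the best constant in the Khinchin–Kahane inequality. *Studia Mathematica*, 109:101–104, 1994.
- J. E. Littlewood. On bounded bilinear forms in an infinite number of variables. *Quarterly Journal of Mathematics*, 1:164–174, 1930.
- N. Lu, G. Niu, A. K. Menon, and M. Sugiyama. On the minimal supervision for training any binary classifier from only unlabeled data. In *ICLR*, 2019.
- A. Maurer. A vector-contraction inequality for Rademacher complexities. In *ALT*, 2016. arXiv:1605.00251.
- C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188, 1989.
- R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 4:839–860, 2003.
- A. Rakhlin, O. Shamir, and K. Sridharan. Relax and localize: From value to algorithms. arXiv:1204.0870, 2012.
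- A. Rakhlin and K. Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. arXiv:1510.03925, 2015.
- S. J. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 58:197–208, 1976.
- C. Tang and T. Tkocz. Szarek and Ball made simple. arXiv:2610.28384, 2026.
- Y. Tang, N. Lu, T. Zhang, and M. Sugiyama. Multi-class classification from multiple unlabeled datasets with partial risk regularization. In *ACML*, 2022. arXiv:2207.01555.

## Appendix A. Proof of Theorem 1

Full column rank gives $W^\top\Theta=\Pi\Theta^\dagger\Theta=\Pi$. Hence, for each $k$,
$$\sum_mw_{m,k}\,q_m=\sum_j(W^\top\Theta)_{k,j}\,p_j=\pi_kp_k .$$
Multiply by $\ell(g(x),k)$, integrate, and sum over $k$. ∎

## Appendix B. Proof of Lemma 3

For a unit vector $v$, the sum $S=\langle\sigma,v\rangle$ has $\mathbb ES^2=1$ and $\mathbb ES^4=3-2\sum_kv_k^4\le3$. Hölder's inequality gives $1\le(\mathbb E|S|)^{2/3}(\mathbb ES^4)^{1/3}$. By homogeneity,
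$$\|v\|\le\sqrt3\;\mathbb E_\sigma|\langle\sigma,v\rangle|\qquad\text{for all }v\in\mathbb R^K.\tag{4}$$

Put $B=A/2$ and omit the argument $X$. Each supremum below is at least its constant value at $g^*$, so all expectations exist in $(-\infty,\infty]$. We have
$$\begin{aligned}
\mathbb E\sup_g\{A(g)+\mathbb Ef_g-f_g\}
&\le\sup_g\{B(g)+\mathbb Ef_g\}+\mathbb E\sup_h\{B(h)-f_h\}\\
&\le\mathbb E\sup_{g,h}\{B(g)+B(h)+f_g-f_h\}\\
&\le\mathbb E\sup_{g,h}\big\{B(g)+B(h)+\sqrt3\,|\langle\sigma,u_g-u_h\rangle|\big\}\\
&=\mathbb E\sup_g\big\{B(g)+\sqrt3\langle\sigma,u_g\rangle\big\}+\mathbb E\sup_h\big\{B(h)-\sqrt3\langle\sigma,u_h\rangle\big\}.
\end{aligned}$$
The first line splits the supremum. The second applies $\sup\mathbb E\le\mathbb E\sup$ to the first term and adds the two expectations. The third uses the hypothesis on $f_g-f_h$, then (4), then $\sup\mathbb E_\sigma\le\mathbb E_\sigma\sup$. In the fourth, the absolute value can be dropped because exchanging $g$ and $h$ reverses the sign inside it and preserves $B(g)+B(h)$.

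Since $-\sigma$ has the same law as $\sigma$, the last two expectations are equal. Their sum is $\mathbb E\sup_g\{A(g)+2\sqrt3\langle\sigma,u_g\rangle\}$. ∎

## Appendix C. Proof of Theorem 2

We use the lemma of Hoeffding (1963): if $U$ takes values in an interval of length $2b$, then
$$\mathbb Ee^{\lambda U}\le e^{\lambda\mathbb EU+\lambda^2b^2/2}\qquad\text{for all }\lambda\in\mathbb R.\tag{5}$$
Indeed, the second derivative of $\lambda\mapsto\ln\mathbb Ee^{\lambda U}$ is the variance of $U$ under an exponentially tilted law on the same interval. It is therefore at most $b^2$, and Taylor's formula at $0$ gives (5).

List all the data as $X_1,\dots,X_N$, and let $I_m$ be the set of indices from the $m$-th unlabeled set. For $i\in I_m$, put
$$f_{i,g}(x)=\frac1{n_m}\sum_kw_{m,k}\big[\ell(g(x),k)-\ell(g^*(x),k)\big],\qquad u_{i,g}(x)=\frac{La_m}{n_m}\big(g(x)-g^*(x)\big).$$
By the Lipschitz assumption, these satisfy the hypotheses of Lemma 3. Since the loss lies in $[0,C_\ell]$, we also have $|f_{i,g}|\le b_i:=C_\ell a_m/n_m$.

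Let $\sigma_1,\dots,\sigma_N$ be uniform on $\{\pm1\}^K$, independent of each other and of the data. Set
$$Z_i(g)=\mathbb Ef_{i,g}(X_i)-f_{i,g}(X_i),\qquad Y_i(g)=2\sqrt3\,\langle\sigma_i,u_{i,g}(X_i)\rangle,$$
and, for $0\le j\le N$,
$$V_j=\mathbb E_{>j}\sup_g\Big\{\sum_{i\le j}Z_i(g)+\sum_{i>j}Y_i(g)\Big\}.$$
Here $\mathbb E_{>j}$ integrates out $(X_i,\sigma_i)_{i>j}$, so $V_j$ is a function of $X_1,\dots,X_j$. Taking $g=g^*$ shows that the supremum is nonnegative, so we may integrate in any order.

**The endpoints.** By Theorem 1, $V_N$ is the right side of (3). Thus
$$R(\widehat g_{\mathrm U})-R(g^*)\le V_N.\tag{6}$$
In $V_0$, the terms involving $g^*$ average to zero over the signs. Taking a separate supremum for each pair $(m,k)$ gives
$$V_0\le\sum_{m,k}\frac{2\sqrt3\,La_m}{n_m}\,\mathbb E_{q_m}\mathbb E_\sigma\sup_g\sum_{i\in I_m}\sigma_{i,k}\,(g(X_i))_k=2\sqrt3\,L\sum_{m,k}a_m\mathfrak R_{n_m}(\mathcal H_k).\tag{7}$$
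We may assume $V_0<\infty$, since otherwise (1) is trivial.

**One step.** Fix $X_1,\dots,X_{j-1}$. The function $A=\sum_{i<j}Z_i+\sum_{i>j}Y_i$ is independent of $(X_j,\sigma_j)$. Apply Lemma 3 conditionally on $(X_i,\sigma_i)_{i>j}$, and then integrate these variables out. This yields
$$\mathbb E_{X_j}V_j\le V_{j-1}.$$
Changing $X_j$ changes each $Z_j(g)$, and hence $V_j$, by at most $2b_j$. Inductively, these two facts show that $V_j$ is finite and that, as a function of $X_j$, it takes values in an interval of length $2b_j$. By (5), for $\lambda>0$,
$$\mathbb E_{X_j}e^{\lambda V_j}\le e^{\lambda V_{j-1}+\lambda^2b_j^2/2}.\tag{8}$$

**The tail.** Let $s^2=\sum_ib_i^2=C_\ell^2\sum_ma_m^2/n_m$. If $s=0$, then $V_N=0$ and (6) finishes the proof. Otherwise, applying (8) for $j=N,\dots,1$ gives $\mathbb Ee^{\lambda(V_N-V_0)}\le e^{\lambda^2s^2/2}$. For $t>0$, Markov's inequality with $\lambda=t/s^2$ gives
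$$\Pr\{V_N>V_0+t\}\le e^{-t^2/(2s^2)}.$$
Taking $t=s\sqrt{2\ln(1/\delta)}$ and using (6) and (7) proves (1), and hence (2). ∎
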